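# Almost Every Hypergraph Is Nearly in a Standard Form for Cut Realization

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergraph is in a standard form if every symmetric set function vanishing on the empty set is its cut capacity function for exactly one assignment of real, possibly negative, capacities. Yamaguchi (2014) introduced this notion and constructed three highly structured families. We ask how far a typical hypergraph is from a standard form. For a uniformly random family of subsets of an $n$-element set, we prove that the least number of hyperedge insertions and deletions needed is $(1+o(1))2^n/\sqrt{2\pi n}$ with high probability. When hyperedges are chosen independently with any common probability, we determine the expected dimension of the space of realizable functions up to $O(2^n n^{-3/5})$. The same method shows that there are $2^{(1-o(1))2^n}$ standard forms. We also count standard forms exactly when each is weighted by the square of a lattice index.

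## 1 Introduction

The cut capacity function of a graph determines the capacity of every edge. This fails for hypergraphs: a hyperedge of size three with capacity 2 has the same cut capacity function as a triangle with unit capacities. On the other hand, hypergraphs realize many more set functions than graphs do.

Following the realization theorems of Fujishige and Patkar [7], Yamaguchi [16] showed that every symmetric set function vanishing on the empty set is the cut capacity function of a hypergraph with real capacities. He called a hypergraph *in a standard form* if it realizes each such function in exactly one way, and he gave three constructions:

1) the hyperedges of size at least two through a fixed vertex,
2) the nonempty hyperedges of even size, and
3) the hyperedges containing a majority of the vertices, with ties broken and one suitable hyperedge removed.

Uniqueness has since become important for algorithms that access a hypergraph through its cut values. Its failure is an obstacle to sparsification in the work of Chen, Khanna, and Nagda [3]. Chakrabarty and Liao [2] showed that hypergraphs with even hyperedges can be learned from cut values, while uniform hypergraphs with odd hyperedges in general cannot.

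These results suggest that unique realization requires a rigid structure, such as a root or a parity condition. Indeed, on $n$ vertices the three constructions give only $2^{O(2^n/\sqrt n)}$ of the $2^{2^n}$ hypergraphs. However, a standard form has $2^{n-1}-1$ hyperedges, which is about as many as a uniformly random hypergraph has. How far is a typical hypergraph from a standard form? To our knowledge, this question has not been considered before.

We answer it asymptotically. Almost every hypergraph can be put in a standard form by $(1+o(1))2^n/\sqrt{8\pi n}$ deletions and asymptotically as many insertions, and both numbers are optimal (Theorem 3.1). Thus only a vanishing fraction of the hyperedges has to change. We also show that the number of standard forms is $2^{(1-o(1))2^n}$ (Theorem 3.4). Finally, we obtain an exact weighted count in terms of Fibonacci and Lucas numbers (Theorem 3.5), modeled on Kalai's extension [10] of Cayley's formula.

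The main step estimates the rank of a random submatrix of the inclusion matrix between two consecutive levels near the middle of the Boolean lattice (Theorem 3.3). Ranks of inclusion matrices have been studied for hypergraphs of fixed uniformity (see, e.g., [9]), whereas our hyperedges have size about $n/2$. The closest technique we know is the proof that codes with enough symmetry achieve capacity on erasure channels [11, 12]. In our setting that argument gives a threshold window of order $1/\log n$, and we need relative error $o(n^{-1/2})$. We use it for one auxiliary estimate. The required precision comes from a recursion on the vertices, together with a lower bound on the rank of the inner product between two independent random subspaces.

Section 2 fixes notation and states the known results that we use. Our theorems are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

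### 2.1 Hypergraphs and standard forms

Let $V$ be a set of $n\ge2$ vertices. We identify a hypergraph with its hyperedge set $\mathcal E\subseteq 2^V$. Let

$$\mathcal F=\{\,f\colon 2^V\to\mathbb R \mid f(\emptyset)=0,\ f(X)=f(V\setminus X)\text{ for all }X\subseteq V\,\},$$

a space of dimension $2^{n-1}-1$. For $E\subseteq V$, define $\kappa_E\in\mathcal F$ by $\kappa_E(X)=1$ if $E$ meets both $X$ and $V\setminus X$, and $\kappa_E(X)=0$ otherwise. Capacities $c\in\mathbb R^{\mathcal E}$ give the cut capacity function $\sum_E c(E)\kappa_E$. Capacities may be negative throughout.

Thus $\mathcal E$ is a *standard form* if $(\kappa_E)_{E\in\mathcal E}$ is a basis of $\mathcal F$. In general, let $\rho(\mathcal E)$ be the dimension of the span of these functions, and define the *deficiency* and the *redundancy* by

$$\operatorname{def}(\mathcal E):=2^{n-1}-1-\rho(\mathcal E),\qquad \operatorname{red}(\mathcal E):=|\mathcal E|-\rho(\mathcal E).$$

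Let $\operatorname{dist}(\mathcal E)$ be the minimum of $|\mathcal E\triangle\mathcal B|$ over all standard forms $\mathcal B$.

### 2.2 Inclusion matrices and random subsets

We call $\binom Vk$ a *level*. For $1\le k\le n+1$, put

$$\Omega_{n,k}:=\binom V{k-1}\cup\binom Vk,\qquad N_{n,k}:=|\Omega_{n,k}|=\binom{n+1}k,\qquad q_{n,k}:=\frac k{n+1}.$$

Let $W_{n,k}$ be the real matrix with rows indexed by $\binom V{k-1}$ and columns by $\Omega_{n,k}$, whose $(A,E)$-entry is 1 if $A\subseteq E$ and 0 otherwise. It contains an identity matrix, so its rank is $\binom n{k-1}=q_{n,k}N_{n,k}$. We write $W_{n,k}[S]$ for the submatrix with column set $S$.

For odd $k$, the families $\Omega_{n,k}$ partition $2^V$. Let $Q_n$ be the random variable equal to $q_{n,k}$ with probability $2^{-n}N_{n,k}$ for each odd $k$. Equivalently, $Q_n$ is the proportion of ones among $n$ independent fair bits followed by a bit that makes their sum odd.

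A *$p$-random subset* of a finite set $\Omega$ contains each element independently with probability $p$. For a $t$-random subset $S$ and any $F\colon 2^\Omega\to\mathbb R$, differentiation gives the Margulis–Russo formula

$$\frac{d}{dt}\mathbb E F(S)=\sum_{e\in\Omega}\mathbb E\bigl[F(S+e)-F(S-e)\bigr].\tag{1}$$

We write $x_+:=\max\{x,0\}$. All implied constants are absolute.

### 2.3 Previous work

**Theorem 2.1** (Yamaguchi [16, Theorem 3.1]). *The functions $\kappa_E$ $(E\subseteq V)$ span $\mathcal F$.*

Hence every linearly independent subfamily of $\mathcal E$ extends to a standard form. The least numbers of deletions and insertions are therefore $\operatorname{red}(\mathcal E)$ and $\operatorname{def}(\mathcal E)$, and they are attained together:

$$\operatorname{dist}(\mathcal E)=\operatorname{def}(\mathcal E)+\operatorname{red}(\mathcal E).\tag{2}$$

**Proposition 2.2** (see [8] for (i) and [4] for (ii)).

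(i) *The inclusion matrix between two consecutive levels has full rank over $\mathbb R$.*

(ii) *Under permutations of $V$, the space $\mathbb R^{\binom Vk}$ is an orthogonal sum of pairwise non-isomorphic irreducible representations.*

**Theorem 2.3** (Falik and Samorodnitsky [5, Theorem 2.2 and Section 3.2]; see also Rossignol [15]). *Let $S$ be a $t$-random subset of $\Omega$ with $0<t<1$, and let $F\colon 2^\Omega\to\{0,1\}$ be nonconstant. Let $v$ be the variance of $F(S)$, and put $I_e:=\Pr[F(S+e)\ne F(S-e)]$. Then*

$$\sum_e I_e^2\ \ge\ v\exp\Bigl(-\frac1{2v}\sum_e I_e\Bigr).$$

The constants in [5] depend on $t$ and are at least as good as these for every $t$.

## 3 Results

### 3.1 Distance to a standard form

Our main theorem concerns the uniform distribution on all hypergraphs on $V$.

**Theorem 3.1.** *Let $\mathcal E$ be a uniformly random subset of $2^V$. With probability at least $1-4\exp(-2^{n+1}/n^2)$, each of $\operatorname{def}(\mathcal E)$ and $\operatorname{red}(\mathcal E)$ is*

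$$\frac{2^n}{\sqrt{8\pi n}}+O(2^nn^{-3/5}),$$

*and hence $\operatorname{dist}(\mathcal E)=(1+O(n^{-1/10}))\,2^n/\sqrt{2\pi n}$.*

It follows from a formula valid at every density.

**Theorem 3.2.** *Uniformly in $p\in[0,1]$, a $p$-random subset $\mathcal E$ of $2^V$ satisfies*

$$0\ \le\ 2^n\,\mathbb E\min\{p,Q_n\}-\mathbb E\rho(\mathcal E)\ \le\ O(2^nn^{-3/5}).$$

**Remark 1.** The first inequality expresses a simple obstruction: hyperedges of size at most $k$ span at most as many dimensions as there are even sets of size at most $k$. The second says that this obstruction accounts for all dependencies, up to the error term. For example, let $p=\frac12+\frac{\lambda}{2\sqrt n}$ with $\lambda$ fixed, and let $Z$ be a standard normal variable. By the central limit theorem, the expected deficiency and redundancy are asymptotic to $2^{n-1}n^{-1/2}\,\mathbb E(Z-\lambda)_+$ and $2^{n-1}n^{-1/2}\,\mathbb E(\lambda-Z)_+$, respectively.

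Both theorems rest on the following estimate.

**Theorem 3.3.** *Suppose that $|q_{n,k}-\frac12|\le\frac1{4000}$. Uniformly in $p\in[0,1]$, a $p$-random subset $S$ of $\Omega_{n,k}$ satisfies*

$$\mathbb E\operatorname{rank}W_{n,k}[S]\ \ge\ N_{n,k}\bigl(\min\{p,q_{n,k}\}-O(n^{-0.61})\bigr).$$

The exponent has not been optimized. What matters is that it exceeds $1/2$.

### 3.2 The number of standard forms

Let $s_n$ be the number of standard forms on $V$.

**Theorem 3.4.** *We have*

$$1-O(n^{-3/5})\ \le\ \frac{\log_2 s_n}{2^n}\ \le\ 1-\frac1{2n\ln2}+O(n^{-2}).$$

**Remark 2.** This gives $\log_2s_n\sim2^n$. We do not determine the order of $2^n-\log_2s_n$.

For a standard form $\mathcal B$, the functions realized with integer capacities form a sublattice of the integer-valued functions in $\mathcal F$. Let $\iota(\mathcal B)$ be its index. Put $\phi:=(1+\sqrt5)/2$ and $\lambda_j:=\phi^j+\phi^{-j}$. Thus $\lambda_j$ is the $|j|$-th Lucas number for even $j$, and $\sqrt5$ times the $|j|$-th Fibonacci number for odd $j$.

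**Theorem 3.5.** *For $n\ge2$, summing over all standard forms on $V$, we have*

$$\sum_{\mathcal B}\iota(\mathcal B)^2=5^{-n/2}\left(\sum_{j=0}^{n-1}\frac{\binom{n-1}j}{\lambda_{n-2j}}\right)\prod_{j=0}^{n-1}\lambda_{n-2j}^{\binom{n-1}j}.$$

The values for $n=2,3,4$ are $1,7,540$. For $n=3$, the three rooted forms have index 1 and the triangle has index 2. Rooted forms always have index 1, by the inversion formula in [16, Section 4.1]. The next corollary describes the opposite extreme.

**Corollary 3.6.** $\displaystyle\max_{\mathcal B}\ln\iota(\mathcal B)=2^n\sqrt{\frac n{8\pi}}\,\ln\phi+O(2^n).$

## 4 Proofs

We first derive the consequences of Theorem 3.3, and then prove it in Sections 4.2–4.4.

### 4.1 Reduction to two levels (Proofs of Theorems 3.1, 3.2, and 3.4)

In this subsection $k$ is always odd, and we omit the subscript $n$ from $\Omega,N,q,W$.

**Lemma 4.1.** *For every $\mathcal E\subseteq2^V$ and every integer $j\ge0$,*

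$$\sum_{k\ge3}\operatorname{rank}W_k[\mathcal E\cap\Omega_k]\ \le\ \rho(\mathcal E)\ \le\ \sum_{3\le k\le j}q_kN_k+\sum_{k>j}|\mathcal E\cap\Omega_k|.$$

*Proof.* Let $\chi_A(X):=(-1)^{|A\cap X|}$. The functions $1-\chi_A$, for nonempty even $A$, form a basis of $\mathcal F$. For nonempty $E$, we have

$$1-\kappa_E=2^{-|E|}\Bigl(\prod_{u\in E}(1+\chi_{\{u\}})+\prod_{u\in E}(1-\chi_{\{u\}})\Bigr),$$

and hence

$$\kappa_E=2^{1-|E|}\sum_{\emptyset\neq A\subseteq E,\ |A|\text{ even}}(1-\chi_A).$$

Up to scaling, $\kappa_E$ is therefore column $E$ of the inclusion matrix whose rows are the nonempty even sets. This matrix is block triangular with diagonal blocks $W_3,W_5,\ldots$, which gives the lower bound. The columns in $\bigcup_{k\le j}\Omega_k$ are supported on $\sum_{3\le k\le j}q_kN_k$ rows, which gives the upper bound. $\square$

Suppose that all hyperedges are chosen independently, those in $\Omega_k$ with probability $p_k$. By Hoeffding's inequality, the blocks with $|q_k-\frac12|>\frac1{4000}$ contain an exponentially small fraction of $2^V$. Lemma 4.1 and Theorem 3.3 thus yield

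$$\mathbb E\rho(\mathcal E)\ge\sum_kN_k\min\{p_k,q_k\}-O(2^nn^{-0.61}).\tag{3}$$

*Proof of Theorem 3.2.* Use (3) with $p_k=p$, and the upper bound in Lemma 4.1 with $j=\lfloor p(n+1)\rfloor$. $\square$

*Proof of Theorem 3.1.* Since $\mathbb EQ_n=\frac12$, Theorem 3.2 shows that the expected deficiency and the expected redundancy both equal

$$2^{n-1}\,\mathbb E|Q_n-\tfrac12|+O(2^nn^{-3/5}).$$

The variable $Q_n$ differs by $O(1/n)$ from the mean of $n$ fair bits. Hence Stirling's formula gives $\mathbb E|Q_n-\frac12|=(2\pi n)^{-1/2}+O(1/n)$.

Inserting or deleting one hyperedge changes the deficiency and the redundancy by at most 1. By the bounded differences inequality [13], each deviates from its mean by more than $2^n/n$ with probability at most $2\exp(-2^{n+1}/n^2)$. Now use (2). $\square$

*Proof of Theorem 3.4.* Let $h$ be the binary entropy function. On $[0,1]$ we have $h(x)=1-\frac2{\ln2}(x-\frac12)^2+O((x-\frac12)^4)$. For $n\ge4$, any four of the $n+1$ bits defining $Q_n$ are independent, so

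$$\sum_kN_kh(q_k)=2^n\,\mathbb Eh(Q_n)=2^n\Bigl(1-\frac1{2n\ln2}+O(n^{-2})\Bigr).\tag{4}$$

For the lower bound, choose $\mathcal E$ with $p_k=q_k$. Its entropy is (4), and $\mathbb E|\mathcal E|=2^{n-1}$. By (2) and (3), $\mathbb E\operatorname{dist}(\mathcal E)=\delta2^n$ with $\delta=O(n^{-0.61})$. Let $\mathcal B$ be a nearest standard form. The pair $(\mathcal B,\mathcal E\triangle\mathcal B)$ determines $\mathcal E$. By subadditivity of entropy and concavity of $h$, the entropy of this pair is at most $\log_2s_n+2^nh(\delta)$. Since $h(\delta)=O(n^{-3/5})$, the lower bound follows.

For the upper bound, let $\mathcal B$ be a uniformly random standard form, and put $b_k:=\mathbb E|\mathcal B\cap\Omega_k|/N_k$. We always have $\mathcal B\cap\Omega_1=\emptyset$. If $n$ is even, Lemma 4.1 with $j=n-1$ shows that $\mathcal B$ contains $V$, the only member of $\Omega_{n+1}$. Hence only the blocks with $3\le k\le n$ contribute entropy, and

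$$\log_2s_n\le\sum_{3\le k\le n}N_kh(b_k)\le\sum_{3\le k\le n}N_kh(q_k)+\sum_{3\le k\le n}h'(q_k)N_k(b_k-q_k).$$

By Lemma 4.1, the partial sums $\sum_{3\le k\le j}N_k(b_k-q_k)$ are nonpositive. The full sum is zero because $|\mathcal B|=2^{n-1}-1$. As $h'(q_k)$ decreases with $k$, summation by parts shows that the last term in the display is nonpositive. Now use (4). $\square$

### 4.2 The inner product between independent subspaces

For subspaces $\mathcal X,\mathcal Y$ of a Euclidean space $L$, let $b(\mathcal X,\mathcal Y)$ be the rank of the inner product restricted to $\mathcal X\times\mathcal Y$. It equals the dimension of the orthogonal projection of $\mathcal X$ to $\mathcal Y$.

Suppose that a finite group $G$ acts orthogonally on $L$, and that $L=\bigoplus_{j\in J}L_j$ is an orthogonal sum of pairwise non-isomorphic irreducible representations. For $\Lambda\subseteq J$, let $\pi_\Lambda$ be the orthogonal projection onto $L_\Lambda:=\bigoplus_{j\in\Lambda}L_j$, and write $\pi_j:=\pi_{\{j\}}$.

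**Lemma 4.2.** *Let $\mathcal X,\mathcal Y$ be independent random subspaces of $L$, each taking finitely many values and having a $G$-invariant distribution. Then*

$$\mathbb E\,b(\mathcal X,\mathcal Y)\ge\frac{\gamma^2}{\dim L},\qquad\text{where}\quad\gamma:=\min_{\Lambda\subseteq J}\bigl(\mathbb E\dim\pi_\Lambda\mathcal X+\mathbb E\dim\pi_{J\setminus\Lambda}\mathcal Y\bigr).$$

The proof rescales the components by minimizing a logarithmic determinant, an idea familiar from the scaling theorems of Barthe [1] and Forster [6].

*Proof.* For $s\in\mathbb R^J$, put $A_s:=\sum_je^{s_j}\pi_j$. Let $P_s$ and $P'_s$ be the orthogonal projections onto $A_s\mathcal X$ and $A_{-s}\mathcal Y$, and define

$$x_j:=\mathbb E\operatorname{tr}(\pi_jP_s),\qquad y_j:=\mathbb E\operatorname{tr}(\pi_jP'_s).$$

Since $\langle A_sx,A_{-s}y\rangle=\langle x,y\rangle$, we have $b(\mathcal X,\mathcal Y)=\operatorname{rank}(P_sP'_sP_s)$. This is at least $\operatorname{tr}(P_sP'_s)$, because the eigenvalues of $P_sP'_sP_s$ lie in $[0,1]$.

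The operators $\mathbb EP_s$ and $\mathbb EP'_s$ are symmetric and commute with $G$. By Schur's lemma they are scalar on each $L_j$. Independence and the Cauchy–Schwarz inequality give

$$\mathbb E\,b(\mathcal X,\mathcal Y)\ge\sum_j\frac{x_jy_j}{\dim L_j}\ge\frac{\bigl(\sum_j\min\{x_j,y_j\}\bigr)^2}{\dim L}.\tag{5}$$

It remains to choose $s$. Fix an orthonormal basis of each $L_j$, indexed by a set $I_j$, and put $I_\Lambda:=\bigcup_{j\in\Lambda}I_j$. For each value of $\mathcal X$, fix a matrix $M$ whose columns form a basis of $\mathcal X$ in these coordinates. The Cauchy–Binet formula gives

$$Z_{\mathcal X}(s):=\det(M^\top A_s^2M)=\sum_B(\det M_B)^2\exp\Bigl(2\sum_js_j|B\cap I_j|\Bigr),$$

where $B$ ranges over the row bases of $M$. For $\mathcal X=\{0\}$ we take $Z_{\mathcal X}=1$. Let $w_s(B)$ be the term of $B$ divided by the whole sum. Differentiating the two expressions yields

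$$\frac12\frac{\partial\ln Z_{\mathcal X}}{\partial s_j}=\operatorname{tr}(\pi_jP_s)=\sum_Bw_s(B)\,|B\cap I_j|.\tag{6}$$

Define $Z_{\mathcal Y}$ in the same way. For $\tau>0$, let $s$ minimize

$$\tfrac12\,\mathbb E\bigl[\ln Z_{\mathcal X}(s)+\ln Z_{\mathcal Y}(-s)\bigr]$$

over $[0,\tau]^J$. The $j$-th partial derivative is $x_j-y_j$. Thus $x_j\le y_j$ if $s_j>0$, and $x_j\ge y_j$ if $s_j<\tau$.

Some open subinterval of $[0,\tau]$ of length $\tau/(|J|+1)$ contains no $s_j$. Let $\Lambda$ consist of the indices $j$ with $s_j$ above this interval. Then

$$\sum_j\min\{x_j,y_j\}=\sum_{j\in\Lambda}x_j+\sum_{j\notin\Lambda}y_j.\tag{7}$$

The rows of $M$ in $I_\Lambda$ have rank $\dim\pi_\Lambda\mathcal X$. Suppose that a row basis $B$ contains fewer of them. Then some row $i\in I_\Lambda$ is not spanned by $B\cap I_\Lambda$, so $B-i'+i$ is a row basis for some $i'\in B\setminus I_\Lambda$. Comparing the two terms shows that $w_s(B)\le c\,e^{-2\tau/(|J|+1)}$, with $c$ independent of $\tau$.

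By (6), it follows that $\sum_{j\in\Lambda}x_j\ge\mathbb E\dim\pi_\Lambda\mathcal X-o(1)$ as $\tau\to\infty$. The same argument with $-s$ gives $\sum_{j\notin\Lambda}y_j\ge\mathbb E\dim\pi_{J\setminus\Lambda}\mathcal Y-o(1)$. Hence (7) is at least $\gamma-o(1)$, and (5) proves the lemma. $\square$

### 4.3 Invariant subspaces with a random support

For a subspace $\mathcal C\subseteq\mathbb R^\Omega$, let $\mathcal C[S]$ consist of its vectors supported in $S$. The next lemma will bound $\gamma$ from below. Its proof follows the method of [11, 12], with explicit constants.

**Lemma 4.3.** *Let $V'$ be a set of sufficiently large size $m$. Let $\Omega$ be a union of one or two levels $\binom{V'}a$ with $m/3\le a\le2m/3$, containing no complementary pair of sets. Let $\mathcal C\subseteq\mathbb R^\Omega$ be a subspace invariant under all permutations of $V'$, with $\dim\mathcal C\le0.252\,|\Omega|$.*

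*Then one of the levels $\Omega_0\subseteq\Omega$ has the following property. If $S$ is a $p$-random subset of $\Omega$ with $p\le0.501$, the coordinate projection of $\mathcal C[S]$ to $\mathbb R^{\Omega_0}$ has expected dimension at most $m^{-0.61}|\Omega_0|$.*

*Proof.* For $E\in\Omega$, consider the event that some vector in $\mathcal C[S+E]$ is nonzero at $E$. It is increasing and depends only on $S-E$. Its indicator is $\dim\mathcal C[S+E]-\dim\mathcal C[S-E]$. Let $\theta_E(t)$ be its probability for a $t$-random $S$. By (1),

$$\sum_{E\in\Omega}\int_0^1\theta_E(t)\,dt=\dim\mathcal C.$$

Choose $E$ such that $\theta:=\theta_E$ has integral at most $0.252$, and let $\Omega_0$ be its level. By symmetry, all members of $\Omega_0$ have the same function $\theta$. The projection of $\mathcal C[S]$ is supported on the members whose events occur. It therefore suffices to prove $\theta(0.501)\le m^{-0.61}$. We may assume that the event is nonempty, so that $0<\theta<1$ and $\theta'>0$ on $(0,1)$.

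Put $R:=m/3$. No member of $\Omega-E$ equals $\emptyset$, $V'$, or $V'\setminus E$. Each member therefore splits $E$ or $V'\setminus E$ nontrivially, and its orbit under the stabilizer of $E$ has size at least $R$. The influences $I_e$ of our event are constant on these orbits and sum to $\theta'$. Hence $\sum_eI_e^2\le(\theta')^2/R$.

With $v:=\theta(1-\theta)$ and $u:=\theta'/v$, Theorem 2.3 now gives

$$u+4\ln u\ge2\ln(R/v).$$

In particular, $u\to\infty$ uniformly as $m\to\infty$. For large $m$ we thus have $u\ge1.99\ln(R/v)$. The function $z:=\ln(R(1-\theta)/\theta)$ satisfies $z\le\ln(R/v)$ and $z'=-u$, so $z'\le-1.99z$.

Monotonicity of $\theta$ gives $\theta(0.745)\le0.252/0.255<0.99$, and hence $z(0.745)\ge\ln(R/99)>0$. Since $e^{1.99\cdot0.244}>1.62$, we obtain $z(0.501)\ge1.62\ln(R/99)$. Therefore

$$\theta(0.501)\le Re^{-z(0.501)}=O(m^{-0.62}),$$

which is at most $m^{-0.61}$ for large $m$. $\square$

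### 4.4 Removing one vertex at a time (Proof of Theorem 3.3)

Fix $p$. For a $p$-random $S\subseteq\Omega_{n,k}$, define

$$r_{n,k}:=\frac{\mathbb E\operatorname{rank}W_{n,k}[S]}{N_{n,k}},\qquad d_{n,k}:=\min\{p,q_{n,k}\}-r_{n,k}\in[0,1].$$

We have to bound $d_{n,k}$.

Let $2\le k\le n-1$, fix $v\in V$, and put $V':=V-v$. List first the rows and columns avoiding $v$, and delete $v$ from the labels of the others. Then

$$W_{n,k}=\begin{pmatrix}W_{n-1,k}&\Pi\\0&W_{n-1,k-1}\end{pmatrix},\tag{8}$$

where $\Pi$ is the coordinate projection from $\mathbb R^{\Omega_{n-1,k-1}}$ to $\mathbb R^{\binom{V'}{k-1}}$. Writing $q=q_{n,k}$, we have

$$N_{n-1,k}=(1-q)N_{n,k},\qquad N_{n-1,k-1}=qN_{n,k},\qquad q_{n-1,k}=q+\frac qn,\qquad q_{n-1,k-1}=q-\frac{1-q}n.\tag{9}$$

We first show that one step changes $d$ only slightly. Comparisons of this kind are also used for nested codes (see [14]).

**Lemma 4.4.** *For $2\le k\le n-1$ and $k'\in\{k-1,k\}$, we have $|d_{n,k}-d_{n-1,k'}|\le3/n$.*

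*Proof.* For a $t$-random $S$, consider the probability that column $E$ is spanned by the columns in $S-E$. Denote it by $\sigma^-_{n,k}(t)$ for $|E|=k-1$ and by $\sigma^+_{n,k}(t)$ for $|E|=k$. Its average over all columns is

$$\sigma_{n,k}:=q_{n,k}\sigma^-_{n,k}+(1-q_{n,k})\sigma^+_{n,k}.$$

By (1),

$$r_{n,k}=\int_0^p(1-\sigma_{n,k})\,dt,\qquad q_{n,k}-r_{n,k}=\int_p^1(1-\sigma_{n,k})\,dt.\tag{10}$$

In (8), a dependency among columns of the upper left block is a dependency in the whole matrix. A dependency in the whole matrix projects to one in the lower right block. Hence $\sigma^\pm_{n-1,k}\le\sigma^\pm_{n,k}\le\sigma^\pm_{n-1,k-1}$, and (9) gives

$$\sigma_{n-1,k}\le\sigma_{n,k}+\frac1n,\qquad\sigma_{n,k}\le\sigma_{n-1,k-1}+\frac1n.$$

For either pair, the first identity in (10) bounds the difference of the values of $r$ by $1/n$ in one direction. The second bounds it by $2/n$ in the other direction. Finally, the values of $\min\{p,q\}$ differ by at most $1/n$. $\square$

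Put $\varepsilon:=10^{-3}$. The next lemma measures the rank gained from the block $\Pi$.

**Lemma 4.5.** *Let $n$ be sufficiently large, and suppose that $p$ and $q=q_{n,k}$ lie in $[\frac12-\varepsilon,\frac12+\varepsilon]$. Then*

$$r_{n,k}\ge(1-q)\,r_{n-1,k}+q\,r_{n-1,k-1}+g_{n,k},$$

*where*

$$g_{n,k}:=\begin{cases}\frac15\,(d_{n,k}-4n^{-0.61})_+^2&(|n+1-2k|\ge3)\\[2pt]0&(\text{otherwise}).\end{cases}$$

*Proof.* Put $m:=n-1$, $a:=k-1$, $L:=\mathbb R^{\binom{V'}a}$, and $\ell:=\dim L$. Define maps $D$ and $U$ from $L$ to the functions on levels $a-1$ and $a+1$, respectively, by

$$(Dx)(A):=\sum_{E\supset A}x(E),\qquad(Ux)(A):=\sum_{E\subset A}x(E).$$

Under (8), $S$ splits into independent $p$-random sets $S_0\subseteq\Omega_{n-1,k}$ and $S_1\subseteq\Omega_{n-1,k-1}$. Define

$$\begin{aligned}\mathcal X&:=\{\,x\in L\mid\operatorname{supp}x\cup\operatorname{supp}Dx\subseteq S_1\,\},\\ \mathcal Y&:=\{\,y\in L\mid\operatorname{supp}y\cup\operatorname{supp}Uy\subseteq\Omega_{n-1,k}\setminus S_0\,\}.\end{aligned}$$

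The kernel of $W_{n-1,k-1}$ is $\{(-Dx,x)\mid x\in L\}$. Thus $\Pi$ maps the kernel of $W_{n-1,k-1}[S_1]$ bijectively onto $\mathcal X$. Also, $\mathcal Y^\perp$ is the column space of $W_{n-1,k}[S_0]$.

The vectors in the column space of $W_{n,k}[S]$ whose lower part vanishes therefore form the space $\mathcal Y^\perp+\mathcal X$. Consequently,

$$\operatorname{rank}W_{n,k}[S]=\operatorname{rank}W_{n-1,k}[S_0]+\operatorname{rank}W_{n-1,k-1}[S_1]+b(\mathcal X,\mathcal Y).\tag{11}$$

By (9), it suffices to show $\mathbb E\,b(\mathcal X,\mathcal Y)\ge g_{n,k}N_{n,k}$. We may assume that $|m-2a|=|n+1-2k|\ge3$. Then neither $\Omega_{n-1,k}$ nor $\Omega_{n-1,k-1}$ contains a complementary pair.

Both $N_{n-1,k}$ and $N_{n-1,k-1}$ are at least $\ell$, so Lemma 4.4 gives

$$\begin{aligned}\mathbb E\dim\mathcal X&=N_{n-1,k-1}\,(p-r_{n-1,k-1})\ \ge\ \ell\,(d_{n,k}-3/n),\\ \mathbb E\dim\mathcal Y&=N_{n-1,k}\,(q_{n-1,k}-r_{n-1,k})\ \ge\ \ell\,(d_{n,k}-3/n).\end{aligned}\tag{12}$$

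We claim that every permutation-invariant subspace $L'\subseteq L$ with $\dim L'\le\ell/2$ satisfies

$$\mathbb E\dim(\mathcal X\cap L')\le3m^{-0.61}\ell,\qquad\mathbb E\dim(\mathcal Y\cap L')\le3m^{-0.61}\ell.\tag{13}$$

For large $n$, levels $a-1$ and $a+1$ have sizes between $0.99\ell$ and $1.01\ell$. Hence $\mathcal C:=\{(Dx,x)\mid x\in L'\}$ has dimension at most

$$|\Omega_{n-1,k-1}|/3.98<0.252\,|\Omega_{n-1,k-1}|.$$

The two coordinate projections of $\mathcal C[S_1]$ are $\mathcal X\cap L'$ and $D(\mathcal X\cap L')$. By Lemma 4.3, one of them has expected dimension at most $1.01\,m^{-0.61}\ell$.

Moreover, $\dim\ker D\le0.01\ell$ by Proposition 2.2(i). Applying Lemma 4.3 to $\ker D$ on the single level $a$ gives $\mathbb E\dim(\mathcal X\cap\ker D)\le m^{-0.61}\ell$. Since

$$\dim(\mathcal X\cap L')\le\dim D(\mathcal X\cap L')+\dim(\mathcal X\cap\ker D),$$

the first bound in (13) follows in either case. The second is proved in the same way, using $U$ and the complement of $S_0$, which is $(1-p)$-random with $1-p\le0.501$.

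Now apply Lemma 4.2 to the symmetric group of $V'$, using Proposition 2.2(ii). For every $\Lambda\subseteq J$,

$$\dim\pi_\Lambda\mathcal X=\dim\mathcal X-\dim(\mathcal X\cap L_{J\setminus\Lambda}),\qquad\dim\pi_{J\setminus\Lambda}\mathcal Y=\dim\mathcal Y-\dim(\mathcal Y\cap L_\Lambda).$$

At least one of $L_\Lambda$ and $L_{J\setminus\Lambda}$ has dimension at most $\ell/2$. Thus (12) and (13) give $\gamma\ge\ell\,(d_{n,k}-4n^{-0.61})_+$ for large $n$, and

$$\mathbb E\,b(\mathcal X,\mathcal Y)\ge\ell\,(d_{n,k}-4n^{-0.61})_+^2.$$

Finally, $\ell/N_{n,k}=k(n+1-k)/(n(n+1))\ge q(1-q)\ge\frac15$. $\square$

*Proof of Theorem 3.3.* We may assume that $n$ is large. By (10), $d_{n,k}$ is nondecreasing in $p$ for $p\le q_{n,k}$ and nonincreasing for $p\ge q_{n,k}$. We may therefore also assume $|p-\frac12|\le\varepsilon$.

We iterate Lemma 4.5 along a random path. Put $n_i:=n-i$ and $k_0:=k$. Given $k_i$, let $k_{i+1}=k_i-1$ with probability $q_{n_i,k_i}$, and $k_{i+1}=k_i$ otherwise. Write $q_i,r_i,d_i,g_i$ for the values at $(n_i,k_i)$. Let $T\ge4$ be an integer with

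$$|q_0-\tfrac12|+2T/n\le\varepsilon.$$

By (9), $(q_i)_{i\le T}$ is a martingale whose increments have absolute value at most $2/n$. Hence Lemma 4.5 applies at every step, and

$$\mathbb E|q_i-q_0|\le w:=2\sqrt T/n\qquad(i\le T).$$

Summing the lemma along the path gives, for $i\le T$,

$$0\le\sum_{j<i}\mathbb Eg_j\le r_0-\mathbb Er_i\le\mathbb Ed_i-d_0+w.\tag{14}$$

The integer $n_i+1-2k_i$ changes by $+1$ or $-1$ at each step, each with probability at least $1/3$. From any state, its absolute value three steps later is therefore at least 3 with probability at least $1/27$. Lemma 4.4 gives $d_{i+3}\ge d_i-18/n$ on every path. For $0\le i\le T-4$, we obtain

$$\mathbb Eg_{i+3}\ \ge\ \frac1{135}\,\mathbb E\bigl[(d_i-5n^{-0.61})_+^2\bigr]\ \ge\ \frac1{135}\,(d_0-w-5n^{-0.61})_+^2,$$

where the last step uses Jensen's inequality and $\mathbb Ed_i\ge d_0-w$ from (14). Summing over $i$ and using (14) at time $T$, we conclude that

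$$d_0\le5n^{-0.61}+w+\sqrt{\frac{135\,(\mathbb Ed_T+w)}{T-3}}.\tag{15}$$

We use (15) twice. First take $T=\lfloor\varepsilon n/4\rfloor$ and the trivial bound $d_T\le1$. This shows that $d_{n,k}=O(n^{-1/2})$ whenever $|q_{n,k}-\frac12|\le\varepsilon/2$.

Next suppose that $|q_{n,k}-\frac12|\le\varepsilon/4$, and take $T=\lfloor n^{3/4}\rfloor$. For large $n$, every path ends with $|q_T-\frac12|\le\varepsilon/2$, so the first bound gives $d_T=O(n^{-1/2})$. Since $w=O(n^{-5/8})$, inequality (15) yields

$$d_{n,k}=O(n^{-0.61}+n^{-5/8})=O(n^{-0.61}).\qquad\square$$

### 4.5 The Gram determinant (Proofs of Theorem 3.5 and Corollary 3.6)

As in [10], we evaluate a Gram determinant in two ways.

*Proof of Theorem 3.5.* Let $\mathcal P$ be the set of the $2^{n-1}$ unordered bipartitions $\{X,V\setminus X\}$, including the trivial one. Let $K$ be the matrix $(\kappa_E(X))$ whose rows are the nontrivial bipartitions and whose columns are all $E\subseteq V$. Its nonzero maximal minors are the numbers $\pm\iota(\mathcal B)$. By the Cauchy–Binet formula,

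$$\sum_{\mathcal B}\iota(\mathcal B)^2=\det(KK^\top).$$

Let $M$ be the $\mathcal P\times2^V$ matrix whose $(X,E)$-entry is the number of sides of $\{X,V\setminus X\}$ containing $E$. Put $\Sigma:=MM^\top$. We first diagonalize this quadratic form.

Identify $\mathbb R^{\mathcal P}$ with the symmetric functions in $\mathbb R^{2^V}=(\mathbb R^2)^{\otimes n}$. Then $(M^\top z)(E)=\sum_{X\supseteq E}z(X)$, so

$$\|M^\top z\|^2=\sum_{X,Y\subseteq V}2^{|X\cap Y|}z(X)z(Y).$$

This is the restriction of the quadratic form $\Gamma^{\otimes n}$, where $\Gamma:=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. Direct calculation shows that

$$B:=5^{-1/4}\begin{pmatrix}\phi&-\phi^{-1}\\-\phi^{-1}&\phi\end{pmatrix}\quad\text{satisfies}\quad B^\top\Gamma B=\begin{pmatrix}\phi^{-1}&0\\0&\phi\end{pmatrix}.$$

The symmetric operator $B^{\otimes n}$ commutes with complementation. It therefore restricts to a symmetric matrix $B_0$ on $\mathbb R^{\mathcal P}$, and

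$$B_0\Sigma B_0=\operatorname{diag}\bigl(\lambda_{n-2|X|}\bigr)_{\{X,V\setminus X\}\in\mathcal P}.\tag{16}$$

The functions $\chi_A$ with $|A|$ even form an eigenbasis of $B_0$, with eigenvalues $5^{(2|A|-n)/4}$. For $n\ge2$, the even sets have average size $n/2$, so $\det B_0=1$. Also $B_0\mathbf 1=5^{-n/4}\mathbf 1$, where $\mathbf 1$ is the all-one vector. Representing each bipartition by the side avoiding a fixed vertex, we obtain from (16) that

$$\det\Sigma=\prod_{j=0}^{n-1}\lambda_{n-2j}^{\binom{n-1}j},\qquad\mathbf 1^\top\Sigma^{-1}\mathbf 1=5^{-n/2}\sum_{j=0}^{n-1}\frac{\binom{n-1}j}{\lambda_{n-2j}}.\tag{17}$$

It remains to relate $K$ to $\Sigma$. Let $e_X$ denote the unit vectors of $\mathbb R^{\mathcal P}$. Let $H$ be the square matrix with row $e_\emptyset^\top$ at the trivial bipartition and row $(e_\emptyset-e_X)^\top$ at each other bipartition. Then $\det H=\pm1$ and $H\mathbf 1=e_\emptyset$.

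Since $\kappa_E(X)=M_{\emptyset,E}-M_{X,E}$, the matrix $KK^\top$ is obtained from $H\Sigma H^\top$ by deleting the trivial row and column. Cramer's rule gives

$$\det(KK^\top)=\det(H\Sigma H^\top)\cdot e_\emptyset^\top(H\Sigma H^\top)^{-1}e_\emptyset=\det\Sigma\cdot\mathbf 1^\top\Sigma^{-1}\mathbf 1.$$

Together with (17), this proves the theorem. $\square$

*Proof of Corollary 3.6.* We have $\ln\lambda_j=|j|\ln\phi+O(1)$ and

$$\sum_j\binom{n-1}j|n-2j|=2^{n-1}\bigl(\sqrt{2n/\pi}+O(1)\bigr).$$

By Theorem 3.5, $\ln\sum_{\mathcal B}\iota(\mathcal B)^2=2^{n-1}\sqrt{2n/\pi}\,\ln\phi+O(2^n)$. The sum has at most $2^{2^n}$ terms, so its logarithm differs from $2\max_{\mathcal B}\ln\iota(\mathcal B)$ by $O(2^n)$. $\square$
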